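\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,bm,enumerate,cite}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tb}[1]{\tilde{\bm{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Sufficient Statistic\\ Construction for Memory AMP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Huang and Kurkoski showed that optimal damping turns any memory
approximate message passing (MAMP) algorithm into a sufficient statistic
MAMP (SS-MAMP) with convergent state evolution. We give a short proof of
their theorem based on one identity: the optimally damped error has the
same inner product with every competing error. The L-banded covariances
are a special case of this identity. Optimality and convergence follow
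from the Pythagorean theorem. Sufficiency and the preservation of
orthogonality follow from the independence of uncorrelated Gaussian
variables. The proof uses no Gaussian densities or Lagrange multipliers,
and it covers singular covariance matrices.
\end{abstract}

\section{Introduction}
Consider the estimation of $\bm x\in\mathbb C^N$ from
$\bm y=\bm A\bm x+\bm n$, where $\bm A\in\mathbb C^{M\times N}$ is known
and $\bm n$ is Gaussian noise. We are interested in iterative estimators
and their mean square error (MSE) when $M$ and $N$ grow in proportion.

\subsection{Background}
For IID Gaussian $\bm A$, the MSE of approximate message passing (AMP)
\cite{DMM} obeys a deterministic recursion called state evolution
\cite{BM}. Orthogonal/vector AMP \cite{MP,RSF} extends this property to
right-unitarily-invariant matrices. Convolutional AMP \cite{CAMP} and
memory AMP (MAMP) \cite{MAMP} do so at a lower cost by reusing earlier
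messages. A valid state evolution need not converge, however. Liu, Huang
and Kurkoski \cite[Theorem~1]{SS} showed that the optimal damping of
\cite{MAMP} enforces convergence in every MAMP, and that it makes the
latest message a sufficient statistic.

\subsection{Motivation and Related Works}
The argument in \cite{SS} treats the conclusions separately. It
characterizes sufficiency by comparing posterior densities, solves a
quadratic program by Lagrange multipliers, and obtains monotonicity from
the covariance inequality. That damping gives L-banded covariances and
preserves orthogonality is stated there without a detailed proof. (Our
comparison is with \cite{SS}; we have not examined the proofs in its long
version \cite{SSlong}.)

The shortest earlier argument that we know is due to Takeuchi
\cite[Sec.~II-B]{LM}. For positive definite covariances, he finds the
sufficient statistic by expanding the Gaussian likelihood, and then
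computes its covariances by a block-matrix product. Optimality of the
weights is a separate calculation \cite{MAMP}. Later work develops the
algebra of L-banded matrices \cite{Lband}, and \cite{HLK} gives a recent
account of optimal damping.

Our starting point is classical. A minimum variance unbiased estimator is
uncorrelated with its difference from any other unbiased estimator
\cite{Rao}. In sequential analysis, this principle explains the same
L-banded covariance pattern \cite{JT,KT}. We claim no novelty for it, and
the special case that gives L-bandedness is \cite[Eq.~(9)]{LM}. Our point
is that, once it is stated for \emph{every} competing estimator, the
other calculations are unnecessary.

\subsection{Contributions}
This paper reproves \cite[Theorem~1]{SS}. The only quoted result is the
asymptotic Gaussianity theorem of \cite{CAMP}, on which \cite{SS} also
relies.
\begin{itemize}
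\item One identity (Lemma~\ref{lem:key}) replaces the likelihood
expansion, the block-matrix product, the quadratic program and the
covariance inequality. For invertible covariances its proof is one line.
\item The proof includes two degenerate cases that the theorem allows: a
singular covariance matrix, and a new message that receives weight zero.
\item The MSE comparisons in the theorem concern outputs computed from
the same inputs. We show by an example that they do not extend to two
separate runs.
\end{itemize}

\subsection{Notation}
We write $\ip{\bm a}{\bm b}$ for the almost sure limit of
$\frac1N\bm a^{\rm H}\bm b$, taken with the iteration indices fixed, and
$\|\bm a\|^2=\ip{\bm a}{\bm a}$. An \emph{estimator} is a function
$\bm u$ of $(\bm y,\bm A)$, and its MSE is $\|\bm u-\bm x\|^2$. A
\emph{damping} of some vectors is a linear combination of them with
constant weights that sum to one. The all-ones vector is $\bm 1$, and
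$\bm X=\bm x\bm 1^{\rm T}$.

\section{Preliminaries}
This section recalls the setting of \cite{SS}.

\subsection{Problem Formulation}
Let $\bm x$, $\bm A$ and $\bm n\sim\mathcal{CN}(\bm 0,\sigma^2\bm I)$ be
independent, with $\sigma^2>0$, and let $M,N\to\infty$ with $M/N$ fixed.

\begin{assumption}
The entries of $\bm x$ are IID with a law $P_x$ that has mean zero,
variance one, and a finite moment of some order greater than two.
\end{assumption}

\begin{assumption}
In the singular value decomposition $\bm A=\bm U\bm\Sigma\bm V^{\rm H}$,
the factor $\bm V$ is Haar distributed and independent of
$\bm U\bm\Sigma$. Almost surely, the empirical spectrum of
$\bm A\bm A^{\rm H}$ tends to a deterministic law with compact support,
and $\frac1N{\rm tr}(\bm A\bm A^{\rm H})\to1$.
\end{assumption}

\subsection{Memory AMP}
A \emph{memory iterative process} starts from
$\bm x_1=\phi_0\equiv\bm 0$ and alternates two processors:
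\begin{equation}\label{eq:mip}
\begin{split}
\bm r_t&=\gamma_t(\bm X_t)=\bm Q_t\bm y+\textstyle\sum_{i\le t}\bm P_{t,i}\bm x_i,\\
\bm x_{t+1}&=\phi_t(\bm R_t).
\end{split}
\end{equation}
Here $\bm X_t=[\bm x_1\dots\bm x_t]$ and $\bm R_t=[\bm r_1\dots\bm r_t]$.
The matrices $\bm Q_t$ and $\bm P_{t,i}$ have bounded norms,
$\bm Q_t\bm A$ and $\bm P_{t,i}$ are polynomials in $\bm A^{\rm H}\bm A$,
and $\phi_t$ is separable and Lipschitz. Since $\bm P_{t,1}$ multiplies
zero, we may choose it so that $\bm Q_t\bm A+\sum_i\bm P_{t,i}=\bm I$.

The errors are $\bm g_t=\bm r_t-\bm x$ and $\bm f_t=\bm x_t-\bm x$, with
covariances $v^\gamma_{i,j}=\ip{\bm g_i}{\bm g_j}$ and
$v^\phi_{i,j}=\ip{\bm f_i}{\bm f_j}$.

\begin{definition}[MAMP \cite{MAMP}]
The process is an MAMP if
\begin{equation}\label{eq:orth}
\ip{\bm g_t}{\bm f_i}=\ip{\bm f_{t+1}}{\bm g_i}=0,\qquad 1\le i\le t.
\end{equation}
\end{definition}

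Thus every $\bm g_i$ is orthogonal to every $\bm f_j$. The usual
condition $\ip{\bm g_t}{\bm x}=0$ is included, because $\bm f_1=-\bm x$.

In the \emph{Gaussian model} of a processor, its input $\bm X_t$ or
$\bm R_t$ is replaced by $\bm X+\bm N^\phi_t$ or $\bm X+\bm N^\gamma_t$,
respectively. Each noise matrix is independent of $(\bm x,\bm A,\bm n)$
and has IID zero-mean circularly symmetric Gaussian rows. Its columns
have the same covariances as the errors that they replace.

\begin{lemma}[Asymptotic Gaussianity \cite{CAMP}]\label{lem:se}
Let Assumptions 1--2 hold. Consider one step, $\gamma_t$ or $\phi_t$, of
\eqref{eq:mip}, and suppose that the errors produced before it satisfy
\eqref{eq:orth}. Then the inner products among its input errors, its
output error, and the earlier output errors of the same type exist, are
deterministic, and equal their values in the Gaussian model. In
particular, an MAMP obeys the state evolution
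\begin{equation}\label{eq:se}
\begin{split}
v^\gamma_{t,s}&=\ip{\gamma_t(\bm X\!+\!\bm N^\phi_t)\!-\!\bm x}
{\,\gamma_s(\bm X\!+\!\bm N^\phi_s)\!-\!\bm x},\\
v^\phi_{t+1,s+1}&=\ip{\phi_t(\bm X\!+\!\bm N^\gamma_t)\!-\!\bm x}
{\,\phi_s(\bm X\!+\!\bm N^\gamma_s)\!-\!\bm x}.
\end{split}
\end{equation}
\end{lemma}

This is \cite[Theorem~1, parts 1 and 2]{CAMP}, with products of two
errors as test functions.\footnote{That theorem is written for real
systems; as in \cite{SS,MAMP,HLK}, we use its complex form. By its
part~3, the Onsager term there is the projection of the output error onto
the input errors, so it vanishes under \eqref{eq:orth}. An error that is
asymptotically a linear combination of earlier errors of its type can be
replaced by that combination, since the processors are Lipschitz.} It
makes no reference to damping, sufficiency, or convergence in $t$.

\section{Optimal Damping and Its Orthogonality Identity}
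We define the damping rule for an arbitrary sequence of estimators, and
then prove the identity.

\subsection{Optimal Damping}
The following consequence of $\sigma^2>0$ is needed only to handle
singular covariances.

\begin{lemma}\label{lem:floor}
Under Assumptions 1--2, no estimator has zero MSE.
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:floor}.
\end{IEEEproof}

\begin{definition}[Optimal Damping \cite{MAMP,SS}]\label{def:damp}
Let $\tb u_1,\tb u_2,\dots$ be estimators whose errors
$\tb e_i=\tb u_i-\bm x$ have deterministic inner products. Index $t$ is
\emph{retained} if $\tb e_t$ and the previously retained errors have an
invertible covariance matrix, and is \emph{discarded} otherwise. Let
$K_t$ be the set of retained indices up to $t$, and let
$\tb V_t=[\ip{\tb e_i}{\tb e_j}]_{i,j\in K_t}$. The optimal damping
$\bm u_t={\sf D}(\tb u_1,\dots,\tb u_t)$ is given by
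\begin{equation}\label{eq:damp}
v_t=\frac1{\bm 1^{\rm T}\tb V_t^{-1}\bm 1},\quad
\bm\zeta_t=v_t\tb V_t^{-1}\bm 1,\quad
\bm u_t=\sum_{i\in K_t}\zeta_{t,i}\tb u_i.
\end{equation}
\end{definition}

Index $1$ is retained by Lemma~\ref{lem:floor}, and the weights sum to
one. If $t$ is discarded, then $\bm u_t=\bm u_{t-1}$ and $v_t=v_{t-1}$,
and $\tb u_t$ is never used again. This is the rule of \cite{SS},
including its convention for singular matrices.

\subsection{The Orthogonality Identity}
\begin{lemma}\label{lem:key}
Every damping $\bm u$ of $\tb u_1,\dots,\tb u_t$ satisfies
\begin{equation}\label{eq:key}
\ip{\bm u-\bm x}{\bm u_t-\bm x}=v_t.
\end{equation}
Consequently,
\begin{equation}\label{eq:pyth}
\|\bm u-\bm x\|^2=v_t+\|\bm u-\bm u_t\|^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
As the weights of $\bm u$ sum to one, it suffices to prove \eqref{eq:key}
for $\bm u=\tb u_i$. If $i$ is retained, then
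\[
\ip{\tb e_i}{\bm u_t-\bm x}=[\tb V_t\bm\zeta_t]_i=v_t.
\]
If $i$ is discarded, then $\|\tb e_i-\sum_{j\in K_t}c_j\tb e_j\|=0$ for
some constants $c_j$. These sum to one, since otherwise
$(\tb u_i-\sum_jc_j\tb u_j)/(1-\sum_jc_j)$ would have zero MSE, contrary
to Lemma~\ref{lem:floor}. So this case follows from the retained one.

Subtracting the case $\bm u=\bm u_t$ from \eqref{eq:key} shows that
$\bm u-\bm u_t$ is orthogonal to $\bm u_t-\bm x$. The Pythagorean theorem
gives \eqref{eq:pyth}.
\end{IEEEproof}

\section{Sufficient Statistic MAMP}
We now state the theorem of \cite{SS} and prove it.

\subsection{Definition of SS-MAMP}
\begin{definition}[SS-MAMP \cite{SS}]
An MAMP is an SS-MAMP if, for every $t$,
\begin{equation}\label{eq:ss}
\begin{split}
{\rm var}\{\bm x|\bm R_t\}&={\rm var}\{\bm x|\bm r_t\},\\
{\rm var}\{\bm x|\bm y,\bm X_t\}&={\rm var}\{\bm x|\bm y,\bm x_t\}.
\end{split}
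\end{equation}
\end{definition}

Here ${\rm var}\{\bm x|\cdot\}$ is the per-entry MSE of the conditional
mean. As in \cite{SS}, it is evaluated in the Gaussian model.

\subsection{Construction and Proof}
Take arbitrary processors of the form \eqref{eq:mip} and damp their
outputs. Starting from $\tb x_1=\bm x_1=\bm 0$, set
\begin{equation}\label{eq:alg}
\begin{aligned}
\tb r_t&=\gamma_t(\bm X_t),&
\bm r_t&={\sf D}(\tb r_1,\dots,\tb r_t),\\
\tb x_{t+1}&=\phi_t(\bm R_t),&
\bm x_{t+1}&={\sf D}(\tb x_1,\dots,\tb x_{t+1}).
\end{aligned}
\end{equation}
We call the messages with a tilde \emph{raw}, and denote their errors by
$\tb g_t$ and $\tb f_t$. Superscripts $\gamma$ and $\phi$ distinguish the
two instances of \eqref{eq:damp}. The damped processors are
\[
\gamma^{\rm ss}_t=\sum_{i\in K^\gamma_t}\zeta^\gamma_{t,i}\gamma_i,\qquad
\phi^{\rm ss}_t=\sum_{i\in K^\phi_{t+1}}\zeta^\phi_{t+1,i}\phi_{i-1}.
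\]

\begin{theorem}[Liu, Huang and Kurkoski \cite{SS}]\label{thm}
Let Assumptions 1--2 hold, and let the processors in \eqref{eq:alg}
satisfy the MAMP orthogonality between their output and input errors:
\begin{equation}\label{eq:hyp}
\ip{\tb g_t}{\bm f_i}=\ip{\tb f_{t+1}}{\bm g_i}=0,\qquad 1\le i\le t.
\end{equation}
Then the damped messages form an SS-MAMP, and the following statements
hold.
\begin{enumerate}[(a)]
\item The damped errors satisfy \eqref{eq:orth}, and they obey the state
evolution \eqref{eq:se} with processors $\gamma^{\rm ss}_t$ and
$\phi^{\rm ss}_t$.
\item Their covariance matrices are \emph{L-banded}:
\[
v^\gamma_{i,j}=v^\gamma_{\max(i,j)},\qquad v^\phi_{i,j}=v^\phi_{\max(i,j)},
\]
with $v^\gamma_t$ and $v^\phi_t$ given by \eqref{eq:damp}. Both sequences
are nonincreasing and converge as $t\to\infty$.
\item The message $\bm r_t$ has the least MSE among all dampings of
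$\tb r_1,\dots,\tb r_t$, and no further damping of
$\bm r_1,\dots,\bm r_t$ improves it. The same holds for $\bm x_t$.
\item The MSEs of $\bm r_t$ and $\bm x_t$ are at most those of the
original outputs $\tb r_t$ and $\tb x_t$, respectively.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Part (a).} Substituting the dampings into the arguments of
$\gamma_t$ and $\phi_t$ shows that the raw messages themselves form a
memory iterative process. We show that it is an MAMP, by induction along
$\tb f_1,\tb g_1,\tb f_2,\dots$. There is nothing to check for $\tb f_1$.
At each later step, the induction hypothesis lets us apply
Lemma~\ref{lem:se} to the raw process. In particular, the next damping
weights are well-defined constants.

Let $\bm e$ be the new raw error, and let $\bm h$ be an earlier raw error
of the other type. Write $\bm h=\bm p+\bm w$, where $\bm p$ lies in the
span of the \emph{damped} input errors of this step and $\bm w$ is
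orthogonal to that span. By \eqref{eq:hyp}, $\ip{\bm e}{\bm p}=0$. In the
Gaussian model, $\bm w$ has mean zero and is independent of the damped
input errors and $(\bm x,\bm A,\bm n)$, which together determine $\bm e$.
Hence $\ip{\bm e}{\bm w}=0$ as well, and the induction is complete.

So every $\tb g_i$ is orthogonal to every $\tb f_j$. The damped errors
are linear combinations of the raw errors of their own type, and
therefore satisfy \eqref{eq:orth}. Since $\gamma^{\rm ss}_t$ and
$\phi^{\rm ss}_t$ have the form \eqref{eq:mip}, Lemma~\ref{lem:se} gives
their state evolution.

For the remaining parts, let $\bm u_t$ stand for either $\bm r_t$ or
$\bm x_t$.

\emph{Part (b).} For $s\le t$, the message $\bm u_s$ is a damping of
$\tb u_1,\dots,\tb u_t$. With $\bm u=\bm u_s$, \eqref{eq:key} reads
$v_{s,t}=v_t$, and $v_{t,s}=v_t$ because $v_t$ is real. Also,
\eqref{eq:pyth} gives $v_s\ge v_t\ge0$, so $v_t$ converges.

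\emph{Parts (c) and (d).} Every competitor named in these parts is a
damping of $\tb u_1,\dots,\tb u_t$. By \eqref{eq:pyth}, its MSE is at
least $v_t$, which is the MSE of $\bm u_t$.

\emph{Sufficiency.} In the Gaussian model, the differences
$\bm u_s-\bm u_t$, $s<t$, contain only the Gaussian noise. By (b), they
are uncorrelated with $\bm u_t-\bm x$, so they are jointly independent of
$(\bm u_t,\bm x,\bm y,\bm A)$. Observing $\bm u_1,\dots,\bm u_t$ is the
same as observing $\bm u_t$ and these differences. The posterior law of
$\bm x$ is therefore that given $\bm u_t$ alone, with or without $\bm y$
in both conditionings. This proves \eqref{eq:ss}.
\end{IEEEproof}

\begin{remark}
If $\zeta_{t,t}\ne0$ at every retained index, the raw and damped errors
have the same span. Then $\|\bm w\|=0$ in part (a), and orthogonality
follows from \eqref{eq:hyp} by linearity alone.
\end{remark}

\begin{remark}
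In (c) and (d), the competitors are built from the outputs
$\gamma_t(\bm X_t)$ and $\phi_t(\bm R_t)$ on the same inputs. This is how
the original MAMP is displayed in \cite[Theorem~1]{SS}. The wording there
could also be read as a comparison with a separate run that uses other
weights, or no damping. Appendix~\ref{app:ex} shows that this reading is
false for general processors.
\end{remark}

\section{Conclusion}
Optimal damping selects the point nearest to $\bm x$ in the affine hull
of the raw messages. Identity \eqref{eq:key} is the orthogonality
relation for that point. Together with asymptotic Gaussianity, it yields
the SS-MAMP construction theorem with no invertibility assumption on the
covariance matrices.

\appendices
\section{Proof of Lemma~\ref{lem:floor}}\label{app:floor}
Let $c$ be the Bayes risk, under the loss
$\ell(\hat x,x)=\min\{|\hat x-x|^2,1\}$, of estimating a scalar
$x\sim P_x$ in additive noise $\mathcal{CN}(0,\sigma^2/3)$. Every
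posterior has the same support as $P_x$, which contains at least two
points. Hence $c>0$.

Since $\frac1N{\rm tr}(\bm A^{\rm H}\bm A)\to1$, eventually at least half
of the columns $\bm a_k$ of $\bm A$ satisfy
$\bm a_k^{\rm H}\bm a_k\le3$. For such a $k$, reveal $\bm A$ and all
entries of $\bm x$ except $x_k$. What remains is a scalar Gaussian
observation of $x_k$ with noise variance at least $\sigma^2/3$. Thus
every estimator $\hat{\bm x}$ satisfies
\[
\liminf_{N\to\infty}\;{\rm E}\Big\{\frac1N\sum_k\ell(\hat x_k,x_k)\Big\}\ge\frac c2.
\]
If its MSE were zero, bounded convergence would make this limit zero.

\section{Separate Runs Cannot Be Compared}\label{app:ex}
This example is not used in the proof of Theorem~\ref{thm}. Let $M=N/2$
and $\bm A\bm A^{\rm H}=2\bm I$, and let $P_x$ be uniform on $\{\pm1\}$.
Put $v=1+\sigma^2$ and $\bm B=\bm I-\bm A^{\rm H}\bm A$, so that
${\rm tr}\,\bm B=0$ and $\bm B^2=\bm I$. With a bar denoting entrywise
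conjugation, define
\begin{align*}
\gamma_1&=\gamma_2=\bm A^{\rm H}\bm y+\bm B\bm x_1,\\
\gamma_t&=\bm A^{\rm H}\bm y+\bm B(\bm x_1+\bm x_2-\bm x_3)\quad(t\ge3),\\
\phi_1&=\overline{\bm r}_1/(1+v),\qquad \phi_t=\bm 0\quad(t\ge2).
\end{align*}
The output error of $\gamma_t$ is $\bm A^{\rm H}\bm n+\bm B\bm f$, where
$\bm f=\bm f_1$ for $t\le2$ and $\bm f=\bm f_1+\bm f_2-\bm f_3$ for
$t\ge3$. Apply Lemma~\ref{lem:se} step by step. This error has MSE
$\sigma^2+\|\bm f\|^2$, and it is orthogonal to the input errors because
${\rm tr}\,\bm B=0$. Since $\bm x$ is real and the Gaussian noise is
circularly symmetric, the output error of $\phi_1$ is orthogonal to
$\bm g_1$ and has MSE $v/(1+v)$. For $t\ge2$, the output error of
$\phi_t$ is $\bm f_1$, which is orthogonal to every $\bm g_i$. So the
processors are orthogonal both with and without damping.

Without damping, $\bm x_3=\bm x_1$, and $\bm r_t$ has MSE
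$\sigma^2+v/(1+v)$ for all $t\ge3$. With optimal damping,
$\tb x_3=\tb x_1$ is discarded, so $\bm x_3=\bm x_2$. Then
$\bm r_t=\bm A^{\rm H}\bm y$ for all $t$, and its MSE $\sigma^2+1$ is
strictly larger.

\end{document}
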